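# A Tsirelson bound for narrow gorges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barren plateaus, cost concentration and narrow gorges are equivalent for parameterized quantum circuits (PQCs), and this has been read as a restriction that quantum mechanics places on cost landscapes. However, the equivalence holds for every function obeying the parameter-shift rule. We ask how wide a narrow gorge can be, and whether the answer depends on quantum mechanics. Suppose that one shot of a randomly initialized PQC succeeds with a small probability $\mu$. For independent uniform angles and two-level generators, we prove that the parameters which succeed reliably fill at most a fraction $\mu^{2-o(1)}$ of the landscape, at any width and depth and under any parameter-independent noise. The exponent $2$ is optimal. We then construct landscapes which take values in $[0,1]$ and obey the parameter-shift rule, but whose gorges have exponentially larger volume than this bound allows. For generators with three or more levels the violation is maximal: the shift rule permits any histogram of cost values, while quantum mechanics does not.

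## I. Introduction

Variational quantum algorithms train a parameterized quantum circuit (PQC) to minimize a cost, so their prospects depend on the shape of the cost landscape. Many landscapes have a *barren plateau*, on which gradients are exponentially small [1, 2]. Their good minima lie in *narrow gorges*, which fill an exponentially small fraction of parameter space [3].

Arrasmith, Holmes, Cerezo and Coles proved that these features, together with cost concentration, are equivalent whenever good minima exist [4] (see also [5]). They proposed studying which landscapes quantum mechanics allows, in the way that one compares quantum theory with more general probabilistic theories. Their proof uses only periodicity and the parameter-shift rule. Those assumptions play the role that no-signalling plays for Bell correlations, which raises the question of whether landscapes also obey an analogue of Tsirelson's bound [6]. Such a bound would constrain the statistics of every quantum landscape without following from the shift rule.

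In this work we find one by asking how wide a narrow gorge can be. Let $\mu$ be the probability that a single shot at random parameters returns a good outcome. Let $V$ be the fraction of parameters at which a good outcome has probability at least $1/2$. Markov's inequality gives $V\le2\mu$, which is the right order for a steep well cut into a flat plateau. We prove that the circuits of Ref. [4] obey the square law

$$V\le\mu^{2-o(1)}\qquad(\mu\to0),$$

and that its exponent is optimal. We then show that functions obeying the shift rule can violate it. Table I summarizes the results.

| Generator spectrum | Quantum landscapes | Shift-rule landscapes |
|---|---|---|
| $\{0,1\}$ | $\gamma=2$ | $1\le\gamma\le32/17$ |
| $\{0,\dots,k\}$, $k\ge2$ | $\gamma=1+\Theta(k^{-2})>1$ | $\gamma=1$ |

**Table I.** The best exponent $\gamma$ in $V\le\mu^{\gamma-o(1)}$.

Section II fixes notation and reviews earlier work. Section III states the results, Section IV works through an example, and Section V discusses what remains open. The longer proofs are in the appendices.

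## II. Background

We first specify the circuits and the volume of a gorge. We then introduce the larger class of landscapes used for comparison, and recall the main tool.

### A. Circuits and Cost Functions

We consider finite-dimensional states of the form

$$\rho(\boldsymbol\theta)=\Lambda_m\circ\mathcal R_m^{\theta_m}\circ\cdots\circ\Lambda_1\circ\mathcal R_1^{\theta_1}(\rho_0),\qquad \mathcal R_l^\theta(X)=e^{-i\theta H_l}Xe^{i\theta H_l}.\tag{1}$$

The $\Lambda_l$ are arbitrary fixed quantum channels. They may include entangling gates, noise, ancillas and measurements with feed-forward. The angles are independent and uniform on $[0,2\pi)$. We write $\mathbb E$ for the average over them, $\|f\|_q=(\mathbb E|f|^q)^{1/q}$, and $\bar\rho=\mathbb E\rho(\boldsymbol\theta)$.

The circuit has **degree $k$** if every $H_l$, after adding a multiple of the identity, has spectrum in $\{0,\dots,k\}$. Degree 1 covers the gates $e^{-i\theta P/2}$ with $P^2=\mathbb 1$ studied in Ref. [4]. Degree 2 covers Givens rotations and, after rescaling the angle, controlled Pauli rotations. We put

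$$\kappa_k=\cos\frac{\pi}{k+2},\qquad\text{so that}\quad \kappa_1=\frac12,\quad\kappa_2=\frac1{\sqrt2}.$$

A cost is a function $C(\boldsymbol\theta)=\mathrm{Tr}[\rho(\boldsymbol\theta)O]$ with $O$ Hermitian. A weighted sum over a training set takes this form once the label is stored in an ancilla.

### B. Narrow Gorges and Their Volume

**Definition 1 (Quantum landscape).** A *quantum landscape of degree $k$* is a success probability $F(\boldsymbol\theta)=\mathrm{Tr}[\rho(\boldsymbol\theta)\Pi]$, where the circuit has degree $k$ and $0\le\Pi\le\mathbb 1$.

The infidelity costs in which narrow gorges were first identified [3] have the form $C=1-F$. For a general cost, one takes $\Pi$ to project onto the low-lying spectrum of $O$ (see Section III A).

**Definition 2 (Gorge volume and exponent).** For a function $F$ of the angles with values in $[0,1]$, let

$$\mu=\mathbb EF,\qquad V(\delta)=P(F\ge\delta).$$

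The *gorge exponent* of a class of such functions is the supremum of all $\gamma$ such that $V(1/2)\le\mu^\gamma$ for every member with sufficiently small $\mu$.

Markov's inequality shows that every gorge exponent is at least 1. In Ref. [4], gorge volumes are controlled by Chebyshev's inequality, which requires the variance. Variances have been computed or bounded for circuits forming designs [1, 3] and for Pauli rotations interleaved with Clifford gates [7, 8], among other classes [2]. There are also universal bounds on how cost moments change with the parameter distribution [9]. We know of no earlier improvement on Markov's inequality that uses only $\mu$ and holds for all circuits of the form (1).

### C. Shift-Rule Landscapes

**Definition 3 (Shift-rule landscape).** A *shift-rule landscape of degree $k$* is a real trigonometric polynomial of degree at most $k$ in each angle.

For $k=1$ these are exactly the smooth periodic functions obeying the parameter-shift rule [10],

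$$\partial_jC(\boldsymbol\theta)=\tfrac12\left[C(\boldsymbol\theta+\tfrac\pi2\hat e_j)-C(\boldsymbol\theta-\tfrac\pi2\hat e_j)\right].$$

For larger $k$ they obey the generalized shift rules of Ref. [11]. When $k=1$, Parseval's identity gives

$$\max_j\mathrm{Var}[\partial_jC]\le\mathrm{Var}[C]\le\sum_j\mathrm{Var}[\partial_jC].$$

Thus the equivalence of Ref. [4] holds throughout this class.

We write $\gamma_k^{\rm Q}$ for the gorge exponent of quantum landscapes of degree $k$. We write $\gamma_k^{\rm SR}$ for that of $[0,1]$-valued shift-rule landscapes of degree $k$. Neither class restricts the number of angles, and $1\le\gamma_k^{\rm SR}\le\gamma_k^{\rm Q}$.

The closest earlier comparison is by Aloy et al. [12], whose spin-$J$ rotation boxes correspond to $k=2J$. For one angle and two outcomes, they showed that the two classes coincide when $k\le2$. For $k\ge3$ they separated the classes by a Tsirelson-type inequality on Fourier coefficients. Gaps between bounded polynomials and quantum algorithms are also known in query complexity [13]. Our separations begin at $k=1$ and depend only on the histogram of values of $F$.

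### D. Hypercontractivity

A hypercontractive inequality bounds a high moment of an averaged function by a lower moment of the original. We use two classical results, both valid for $1<p\le q<\infty$ and $0\le\varrho\le\sqrt{(p-1)/(q-1)}$.

- **Bonami [14].** For a uniform sign $\epsilon$ and real $a,b$, one has $\|a+\varrho b\epsilon\|_q\le\|a+b\epsilon\|_p$.
- **Weissler [15].** For a trigonometric polynomial $f=\sum_df_de^{id\theta}$, one has $\|\sum_d\varrho^{|d|}f_de^{id\theta}\|_q\le\|f\|_p$.

Using such inequalities to bound volumes, and testing sharpness on Hamming balls, are standard techniques [16, 17]. Quantum versions are known for tensor products of various channels and for Haar-random states [18]. These do not directly apply to Eq. (1), whose rotations need not commute and all act on a shared quantum memory.

## III. Results

Our starting point is an inequality for a single gate.

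**Lemma 1.** *Let $H$ have spectrum in $\{0,\dots,k\}$, and let $\mathcal P(X)=\mathbb E_\theta[e^{i\theta H}Xe^{-i\theta H}]$. For a state $\rho$ and an operator $G\ge0$, put $c(\theta)=\mathrm{Tr}[e^{-i\theta H}\rho e^{i\theta H}G]$. Then*

$$\|c\|_q\le\mathrm{Tr}\left[\rho\,\mathcal P(G^p)^{1/p}\right]\tag{2}$$

*in each of the following cases.*

- *(a) $k=1$, $p\ge1$ and $q=2p-1$.*
- *(b) $k\ge1$, $p=2$ and $q=1+1/\kappa_k$.*

The proof is in Appendix A. The right side of Eq. (2) is again the expectation value of a positive operator that does not depend on $\rho$. The lemma can therefore be applied to each preceding gate in turn, with no loss in the exponents.

### A. Quantum gorges obey a square law

Iterating Lemma 1 gives our first main result, proved in Appendix B.

**Theorem 1.** *For every circuit of degree $k$, every $G\ge0$, and $(p,q)$ as in Lemma 1,*

$$\big\|\mathrm{Tr}[\rho(\boldsymbol\theta)G]\big\|_q\le\big(\mathrm{Tr}[\bar\rho\,G^p]\big)^{1/p}.\tag{3}$$

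**Corollary 1 (Square law).** *For every quantum landscape of degree 1 with $0<\mu<1$, the following hold.*

- *For $0\le s\le1/2$,*
$$V(\mu^s)\le\mu^{(\sqrt2-\sqrt s)^2}.\tag{4}$$
*In particular, if $\mu=e^{-\Omega(n)}$ and $\delta\ge1/\mathrm{poly}(n)$, then $V(\delta)\le\mu^{2-o(1)}$.*
- *The second moment satisfies*
$$\mathbb EF^2\le\mu^{4/3}.\tag{5}$$

To prove this, note that $\Pi^p\le\Pi$, so Theorem 1 gives $\mathbb EF^{2p-1}\le\mu^{2-1/p}$. Taking $p=3/2$ gives Eq. (5). Markov's inequality gives $V(\mu^s)\le\mu^{2-1/p-s(2p-1)}$. Equation (4) follows with $p=1/\sqrt{2s}$, or with $p\to\infty$ if $s=0$.

The square law also applies when the plateau lies in the middle of the spectrum. Let $\|O\|\le1$ and $-1\le E_0<E_0+\varepsilon\le1$, and let $\Pi$ project onto the eigenvalues of $O$ that are at most $E_0+\varepsilon$. Then $C\ge-F+(E_0+\varepsilon)(1-F)$, so $C\le E_0$ forces $F\ge\varepsilon/2$. Hence

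$$P(C\le E_0)\le\big(\mathrm{Tr}[\bar\rho\,\Pi]\big)^{2-o(1)}\tag{6}$$

whenever $\mathrm{Tr}[\bar\rho\,\Pi]=e^{-\Omega(n)}$ and $\varepsilon\ge1/\mathrm{poly}(n)$. Low-cost parameters are quadratically rarer than low-cost measurement outcomes of the same random circuit.

Two limits of Theorem 1 take a particularly simple form.

**Corollary 2.** *For every Hermitian $O$ and its cost $C$, the following hold.*

- *For circuits of degree 1 and all real $\beta$,*
$$\mathbb E\,e^{-2\beta C}\le\big(\mathrm{Tr}[\bar\rho\,e^{-\beta O}]\big)^2.\tag{7}$$
- *For circuits of degree $k$,*
$$\mathrm{Var}[C]\le\kappa_k\left(\mathrm{Tr}[\bar\rho\,O^2]-\mathrm{Tr}[\bar\rho\,O]^2\right).\tag{8}$$

Both are derived in Appendix B. For these ensembles, Eq. (7) strengthens the Berezin–Lieb type bound $\mathbb Ee^{-\beta C}\le\mathrm{Tr}[\bar\rho e^{-\beta O}]$ [19]. The bracket in Eq. (8) equals $\mathrm{Var}[C]$ plus the average single-shot variance of $O$. Thus, for $k=1$, the variance of a landscape never exceeds its average shot noise.

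### B. The square law is optimal

All our examples come from repeating a small experiment and applying a threshold. A **box of degree $k$** is a finite family of nonnegative shift-rule landscapes $B_r$ of degree $k$ with $\sum_rB_r=1$, together with real numbers $v_r$. At $\boldsymbol\theta$ it outputs $X=v_r$ with probability $B_r(\boldsymbol\theta)$. Its **signal fraction** is

$$\eta=\frac{\mathrm{Var}\big[\mathbb E(X|\boldsymbol\theta)\big]}{\mathrm{Var}[X]},$$

where the denominator includes the randomness of both the angles and the outcome. A box is *quantum* if it arises from measuring the output of a degree-$k$ circuit.

**Lemma 2.** *A box of degree $k$ with $0<\eta<1$ yields $[0,1]$-valued shift-rule landscapes $F_n$ of degree $k$ on $O(n^3)$ angles, with $\mu=e^{-n+o(n)}$. They are quantum if the box is, and they have the following properties.*

- *For each $s\in[0,1]$ there are thresholds $\delta_n=\mu^{s+o(1)}$, with $\delta_n=1/2$ if $s=0$, such that*
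$$V(\delta_n)\ge\mu^{\left(1-\sqrt{(1-\eta)s}\right)^2/\eta+o(1)}.$$
- *The second moment satisfies $\mathbb EF_n^2\ge\mu^{2/(1+\eta)+o(1)}$.*

See Appendix C for the proof. Rotating $|0\rangle$ about the $y$ axis and measuring $\sigma^z$ gives $\mathbb E(X|\theta)=\cos\theta$, so $\eta=1/2$. For this value the exponents in Lemma 2 equal those in Corollary 1, which proves the following.

**Theorem 2.** *The exponents in Eq. (4), for every $s\in[0,1/2]$, and in Eq. (5) are optimal. A single family of unentangled circuits attains all of them asymptotically. In particular, $\gamma_1^{\rm Q}=2$.*

### C. The parameter-shift rule does not imply the square law

To exceed the quantum bound we need a degree-1 box with $\eta>1/2$. The next lemma reduces this to finding a candidate mean $Y$ and a candidate second moment $W$.

**Lemma 3.** *Let $Y\not\equiv0$ and $W$ be shift-rule landscapes of degree $k$, with $\mathbb EY=0$ and $Y^2\le W$ everywhere. Then there are boxes of degree $k$ with $0<\eta<1$ and $\eta$ arbitrarily close to $\mathbb EY^2/\mathbb EW$.*

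The proof is in Appendix D. We apply it to the two-angle pair

$$Y=\cos\theta_1+\cos\theta_2+\tfrac12\sin\theta_1\sin\theta_2,\qquad W=2+2\cos\theta_1\cos\theta_2.\tag{9}$$

Write $c_j=\cos\theta_j$, $s_j=\sin\theta_j$ and $z=|s_1s_2|$. Since $|c_j|\le1-s_j^2/2$ and $s_1^2+s_2^2\ge2z$, we have $|c_1+c_2|\le2-z$. Therefore

$$W-Y^2=s_1^2+s_2^2-(c_1+c_2)s_1s_2-\tfrac14z^2\ \ge\ 2z-(2-z)z-\tfrac14z^2=\tfrac34z^2\ge0.$$

Also $\mathbb EY=0$, $\mathbb EY^2=17/16$ and $\mathbb EW=2$, so the ratio in Lemma 3 is $17/32>1/2$. Lemmas 2 and 3 now give our second main result.

**Theorem 3.** *For every $\varepsilon>0$ there are $[0,1]$-valued shift-rule landscapes $F_n$ of degree 1 on $O(n^3)$ angles, with $\mu=e^{-n+o(n)}$, such that for all large $n$*

$$V(1/2)\ge\mu^{32/17+\varepsilon},\qquad\mathbb EF_n^2\ge\mu^{64/49+\varepsilon}.$$

*In particular, $\gamma_1^{\rm SR}\le32/17<\gamma_1^{\rm Q}$.*

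Since $\mathrm{Var}[F_n]\le\mu$, the costs $1-F_n$ have a barren plateau, cost concentration and a narrow gorge in the sense of Ref. [4]. Yet for small $\varepsilon$ they violate both Eq. (4) and Eq. (5) by a factor $e^{\Omega(n)}$. Their mean and variance alone certify that they are not the failure probabilities of any degree-1 circuit.

### D. Three-level generators allow a maximal violation

At degree 2 one may take $Y=\cos\theta$ and $W=\cos^2\theta$, for which the ratio in Lemma 3 is 1. The shift rule then places no restriction on the histogram, while Theorem 1 still does.

**Theorem 4.** *For every $k\ge2$ the following hold.*

- *Every probability distribution on $[0,1]$ is a weak limit of the value distributions of $[0,1]$-valued shift-rule landscapes of degree $k$. In particular, $\gamma_k^{\rm SR}=1$.*
- *The quantum exponent satisfies*
$$\frac12\left(1+\frac1{\kappa_k}\right)\le\gamma_k^{\rm Q}\le\frac1{\kappa_k^2},$$
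*so $\gamma_k^{\rm Q}>1$ and $\gamma_k^{\rm Q}-1=\Theta(k^{-2})$.*

The proof is in Appendix E. For example, Eq. (8) shows that a degree-2 circuit with $\|O\|\le1$ has $\mathrm{Var}[C]\le1/\sqrt2$. Degree-2 shift-rule landscapes with $|C|\le1$ come arbitrarily close to the algebraic maximum $\mathrm{Var}[C]=1$. In this sense they resemble Popescu–Rohrlich boxes [6].

## IV. Worked Example

The standard example of a narrow gorge [3, 4] is $C=1-F$ with

$$F=\prod_{j=1}^n\cos^2(\theta_j/2),\qquad\mu=2^{-n},\qquad\mathbb EF^2=(3/8)^n.$$

From the mean alone, Eq. (5) gives $\mathbb EF^2\le2^{-4n/3}\approx0.397^n$, compared with the true value $0.375^n$. At fixed $\delta$, Markov's inequality gives $V(\delta)=O(0.5^n)$, and Chebyshev's inequality with the exact variance gives $O(0.375^n)$. Equation (4) gives $0.25^{\,n-o(n)}$. It gives the same bound for every degree-1 circuit with mean fidelity $2^{-n}$, however deep or entangling.

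The example also shows what is needed from the angle distribution. The degree-1 proof of Theorem 1 uses only independence, invariance under $\theta\mapsto\theta+\pi$, and $\mathbb Ee^{2i\theta}=0$. It therefore covers angles drawn uniformly from the multiples of $\pi/2$. On that grid the example has $V(1)=4^{-n}=\mu^2$, so the square law holds with equality. On the grid $\{0,\pi\}$ the last condition fails, and $V(1)=\mu$.

## V. Discussion

We have determined the largest possible volume of a narrow gorge, to leading exponential order, in terms of the success probability of a random shot. The answer for two-level generators is the square of that probability. It does not follow from positivity and the parameter-shift rule, so it gives a specifically quantum constraint of the kind proposed in Ref. [4].

On the practical side, all our upper bounds depend on the circuit only through the average state $\bar\rho$. For instance, a circuit ending with independent $x$ and $z$ rotations on every qubit has $\bar\rho=\mathbb 1/2^n$. Equation (6) then bounds the gorge volume by essentially the square of the fraction of low-lying eigenvalues of $O$, with no second-moment calculation. Particular circuits, such as deep random ones, can have much smaller gorges.

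Several questions remain open. We have not determined $\gamma_1^{\rm SR}$, or even whether it exceeds 1. For $k\ge2$ we know $\gamma_k^{\rm Q}-1$ only up to a constant factor. Finally, an angle shared by $k$ consecutive commuting two-level gates is covered by our degree-$k$ results, but an angle reused at separated places in the circuit is not.

## References

1. J. R. McClean, S. Boixo, V. N. Smelyanskiy, R. Babbush and H. Neven, Nat. Commun. **9**, 4812 (2018).
2. M. Larocca et al., *Barren plateaus in variational quantum computing*, Nat. Rev. Phys. **7**, 174 (2025).
3. M. Cerezo, A. Sone, T. Volkoff, L. Cincio and P. J. Coles, Nat. Commun. **12**, 1791 (2021).
4. A. Arrasmith, Z. Holmes, M. Cerezo and P. J. Coles, *Equivalence of quantum barren plateaus to cost concentration and narrow gorges*, arXiv:2104.05868.
5. Q. Miao and T. Barthel, Quantum Sci. Technol. **9**, 045039 (2024).
6. B. S. Tsirelson, Lett. Math. Phys. **4**, 93 (1980); S. Popescu and D. Rohrlich, Found. Phys. **24**, 379 (1994).
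7. A. Letcher, S. Woerner and C. Zoufal, *Tight and efficient gradient bounds for parameterized quantum circuits*, arXiv:2309.12681.
8. N. A. Nemkov, *Statistical models of barren plateaus and anti-concentration of Pauli observables*, arXiv:2505.08758.
9. T. Nishiyama and Y. Hasegawa, arXiv:2605.18051.
10. K. Mitarai, M. Negoro, M. Kitagawa and K. Fujii, Phys. Rev. A **98**, 032309 (2018); M. Schuld et al., Phys. Rev. A **99**, 032331 (2019).
11. D. Wierichs, J. Izaac, C. Wang and C. Y.-Y. Lin, Quantum **6**, 677 (2022).
12. A. Aloy, T. D. Galley, C. L. Jones, S. L. Ludescher and M. P. Müller, *Spin-bounded correlations: rotation boxes within and beyond quantum theory*, arXiv:2312.09278.
13. A. Ambainis, J. Comput. Syst. Sci. **72**, 220 (2006); S. Arunachalam, J. Briët and C. Palazuelos, SIAM J. Comput. **48**, 903 (2019).
14. A. Bonami, Ann. Inst. Fourier **20**, 335 (1970).
15. F. B. Weissler, *Logarithmic Sobolev inequalities and hypercontractive estimates on the circle*, J. Funct. Anal. **37**, 218 (1980).
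16. R. Ahlswede and P. Gács, Ann. Probab. **4**, 925 (1976).
17. R. O'Donnell, *Analysis of Boolean Functions* (Cambridge University Press, 2014), Chs. 9–10.
18. A. Montanaro, arXiv:1208.0161; C. King, arXiv:1210.8412; S. Beigi, N. Datta and C. Rouzé, arXiv:1804.10100; Z. Bao, Y. Dong, F. Ou and P. Yao, arXiv:2311.14321.
19. F. A. Berezin, Math. USSR Izv. **6**, 1117 (1972); E. H. Lieb, Commun. Math. Phys. **31**, 327 (1973).
20. R. Bhatia, *Matrix Analysis* (Springer, 1997), Ch. V; M.-D. Choi, Illinois J. Math. **18**, 565 (1974).
21. E. P. Wigner and M. M. Yanase, Proc. Natl. Acad. Sci. USA **49**, 910 (1963).
22. U. Haagerup and P. de la Harpe, Proc. Amer. Math. Soc. **115**, 371 (1992); C. Pearcy, Michigan Math. J. **13**, 289 (1966).
23. C. Nair and Y. N. Wang, *Evaluating hypercontractivity parameters using information measures*, Proc. IEEE ISIT (2016).
24. A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. (Springer, 1998), Theorem 2.3.6.
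25. D. W. Berry and H. M. Wiseman, Phys. Rev. Lett. **85**, 5098 (2000).

## Appendix A: Proof of Lemma 1

Write $G_\theta=e^{i\theta H}Ge^{-i\theta H}$, so that $c(\theta)=\mathrm{Tr}[\rho G_\theta]$. We use three standard facts.

- For $p\ge1$, the map $X\mapsto X^{1/p}$ is operator concave on $X\ge0$. Moreover, $\Phi(X^{1/p})\le\Phi(X)^{1/p}$ for every unital positive map $\Phi$ [20].
- For Hermitian $A$, the map $X\mapsto\mathrm{Tr}[AX^{1/2}AX^{1/2}]$ is concave on $X\ge0$ (Wigner–Yanase [21]).
- Let $S$ be the nilpotent shift on $\mathbb C^{k+1}$. Its numerical radius is $\kappa_k$. Berger's power inequality then gives $|\langle v|S^d|v\rangle|\le\kappa_k^d\|v\|^2$ for all integers $d\ge0$ [22].

### Case (a)

Here $c(\theta)=a+b\cos(\theta-\phi)$ with $0\le b\le a$, since $c\ge0$. For $p=1$ both sides of Eq. (2) equal $a$, and the case $a=0$ is trivial. Assume $p>1$ and $a>0$, and put

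$$x=a+b,\qquad y=a-b,\qquad M_p=\left(\frac{x^p+y^p}2\right)^{1/p}.$$

We show that $M_p$ lies between the two sides of Eq. (2).

**The operator bound.** Because $H$ is a projector, $\mathcal P(G^p)=\frac12(G_\phi^p+G_{\phi+\pi}^p)$. For $0<\lambda<1$, this is the convex combination of $G_\phi^p/(2\lambda)$ and $G_{\phi+\pi}^p/(2-2\lambda)$ with weights $\lambda$ and $1-\lambda$. Operator concavity gives

$$\mathcal P(G^p)^{1/p}\ge2^{-1/p}\left[\lambda^{1-1/p}G_\phi+(1-\lambda)^{1-1/p}G_{\phi+\pi}\right].$$

Take the expectation value in $\rho$ and let $\lambda\to x^p/(x^p+y^p)$. This yields $\mathrm{Tr}[\rho\,\mathcal P(G^p)^{1/p}]\ge M_p$.

**The scalar bound.** It remains to prove $\mathbb Ec^q\le M_p^q$. By continuity we may assume $b<a$. Define

$$\varphi(t)=\tfrac12\left[(a+bt)^q+(a-bt)^q\right],\qquad h(u)=\varphi(\sqrt u).$$

Invariance under $\theta\mapsto\theta+\pi$ gives $\mathbb Ec^q=\mathbb Eh(U)$, where $U=\cos^2(\theta-\phi)$ lies in $[0,1]$ and has mean $1/2$. We have

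$$h'(u)=\frac12\int_0^1\varphi''(\tau\sqrt u)\,d\tau,\qquad\varphi''(t)=\frac{q(q-1)b^2}2\left[(a+bt)^{q-2}+(a-bt)^{q-2}\right].$$

If $2\le q\le3$, the power $q-2$ is concave. Then $\varphi''$ is nonincreasing on $[0,1]$, so $h$ is concave. Jensen's inequality, followed by Bonami's inequality with $\varrho^2=(p-1)/(q-1)=1/2$, gives

$$\mathbb Eh(U)\le\varphi(1/\sqrt2)\le M_p^q.$$

For all other $q>1$ the power $q-2$ is convex, so $h$ is convex and

$$2\,\mathbb Eh(U)\le h(0)+h(1)=\left(\frac{x+y}2\right)^q+\frac{x^q+y^q}2.\tag{A1}$$

Bounding this by $2M_p^q$ is an instance of hypercontractivity for the erasure channel [23]. We give a direct proof. Rescale so that $M_p=1$, and write $x=(1+w)^{1/p}$ and $y=(1-w)^{1/p}$ with $0\le w<1$. Let $f(w)$ be the right side of Eq. (A1), and put $t=1-1/p$, so that $q/p=1+t$. Differentiation gives

$$f'(w)=\frac{1+t}2\left[(1+w)^t-(1-w)^t\right]\left[1-\frac{\big((x+y)/2\big)^{q-1}}{(1-w^2)^t}\right].$$

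By the arithmetic–geometric mean inequality,

$$\big((x+y)/2\big)^{q-1}\ge(xy)^{p-1}=(1-w^2)^t.$$

Hence $f'\le0$ and $f(w)\le f(0)=2$, as required.

### Case (b)

Both $c$ and the right side of Eq. (2) are linear in $\rho$. By the triangle inequality it therefore suffices to take $\rho=|\psi\rangle\langle\psi|$. By continuity we may assume $G>0$.

Let $R=\mathcal P(G^2)^{1/2}$, which is positive definite and commutes with $H$. Let $\psi_x$ be the component of $\psi$ in the eigenspace $H=x$. Define

$$r_x=\langle\psi_x|R|\psi_x\rangle,\qquad r=\sum_xr_x=\langle\psi|R|\psi\rangle,\qquad\chi_x=r_x^{-1/4}\psi_x,$$

with $\chi_x=0$ if $\psi_x=0$. We must show $\|c\|_q\le r$.

Put $A=\sum_x|\chi_x\rangle\langle\chi_x|$ and $K_{xy}=\langle\chi_x|G|\chi_y\rangle$. The operator $A$ commutes with $H$, and $R^2=\mathbb E_\theta G_\theta^2$. Wigner–Yanase concavity thus gives

$$\sum_{x,y}|K_{xy}|^2=\mathrm{Tr}[AGAG]=\mathbb E_\theta\mathrm{Tr}[AG_\theta AG_\theta]\le\mathrm{Tr}[ARAR]=\sum_x\langle\chi_x|R|\chi_x\rangle^2=r.\tag{A2}$$

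The Fourier coefficients of $c$ are

$$\hat c_d=\sum_y(r_{y+d}r_y)^{1/4}K_{y+d,y},$$

where terms with an index outside $\{0,\dots,k\}$ are omitted. Apply Cauchy–Schwarz, and then the bound on $S^{|d|}$ with $v_x=\sqrt{r_x}$:

$$|\hat c_d|^2\le\Big(\sum_y\sqrt{r_{y+d}r_y}\Big)\sum_y|K_{y+d,y}|^2\le\kappa_k^{|d|}\,r\sum_y|K_{y+d,y}|^2.$$

Together with Eq. (A2), this gives $\sum_d\kappa_k^{-|d|}|\hat c_d|^2\le r^2$. So the function with Fourier coefficients $\kappa_k^{-|d|/2}\hat c_d$ has 2-norm at most $r$. Weissler's inequality with $p=2$ and $\varrho^2=\kappa_k=1/(q-1)$ gives $\|c\|_q\le r$. ∎

## Appendix B: Proofs of Theorem 1 and Corollary 2

We prove Theorem 1 by induction on $m$, for all $G\ge0$ at once. For $m=0$ it is Jensen's inequality, $\mathrm{Tr}[\rho_0G]\le(\mathrm{Tr}[\rho_0G^p])^{1/p}$.

For $m\ge1$, let $\rho'$ be the state just before the last rotation. It depends only on $\theta_1,\dots,\theta_{m-1}$. Let $\mathcal P_m$ be the averaging map for $H_m$, and define

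$$G_1=\Lambda_m^\dagger(G^p)^{1/p},\qquad G_2=\mathcal P_m(G_1^p)^{1/p}.$$

Neither operator depends on the angles. Since $\Lambda_m^\dagger$ is unital and positive, $\Lambda_m^\dagger(G)\le G_1$. With the earlier angles fixed, Lemma 1 gives

$$\mathbb E_{\theta_m}\big(\mathrm{Tr}[\rho(\boldsymbol\theta)G]\big)^q\le\mathbb E_{\theta_m}\big(\mathrm{Tr}[\mathcal R_m^{\theta_m}(\rho')G_1]\big)^q\le\big(\mathrm{Tr}[\rho'G_2]\big)^q.$$

By the induction hypothesis, the average of the right side is at most $(\mathrm{Tr}[\bar\rho'G_2^p])^{q/p}$, where $\bar\rho'=\mathbb E\rho'$. Independence gives $\bar\rho=\Lambda_m(\mathcal P_m(\bar\rho'))$, and $\mathcal P_m$ is self-adjoint. Hence

$$\mathrm{Tr}[\bar\rho'G_2^p]=\mathrm{Tr}\big[\bar\rho'\,\mathcal P_m(\Lambda_m^\dagger(G^p))\big]=\mathrm{Tr}[\bar\rho\,G^p],$$

which completes the induction. ∎

For Eq. (7), take $G=e^{-\beta O/p}$. Jensen's inequality gives $\mathrm{Tr}[\rho(\boldsymbol\theta)G]\ge e^{-\beta C/p}$, so

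$$\mathbb E\,e^{-(2-1/p)\beta C}\le\big(\mathrm{Tr}[\bar\rho\,e^{-\beta O}]\big)^{2-1/p}.$$

Now let $p\to\infty$.

For Eq. (8), shift $O$ so that $\mathbb EC=0$, and use case (b) with $G=\mathbb 1+\varepsilon O$ for small $\varepsilon$. Expanding Eq. (3) gives

$$1+\frac{q-1}2\varepsilon^2\,\mathrm{Var}[C]\le1+\frac12\varepsilon^2\,\mathrm{Tr}[\bar\rho\,O^2]+O(\varepsilon^3).$$

Since $q-1=1/\kappa_k$, the claim follows as $\varepsilon\to0$. ∎

## Appendix C: Proof of Lemma 2

Set $N=n^3$ and $T=\sqrt{2nN}$. We first record a moderate-deviation estimate. For each $n$, let $\xi_1,\dots,\xi_N$ be independent centered variables, bounded by a fixed constant. Suppose their average variance is within $n^{-1/2}$ of a fixed $v>0$. Then for fixed $t>0$,

$$P\Big(\sum_i\xi_i\ge tT\Big)=e^{-nt^2/v+o(n)}.\tag{C1}$$

Indeed, Taylor expansion gives

$$\frac1n\log\mathbb E\exp\Big(\frac{\lambda n}T\sum_i\xi_i\Big)\longrightarrow\frac{\lambda^2v}4\qquad\text{for every real }\lambda.$$

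The Gärtner–Ellis theorem [24] then gives a large deviation principle for $\sum_i\xi_i/T$ with speed $n$ and rate $t^2/v$. This applies to every sequence of such families, so the $o(n)$ in Eq. (C1) is uniform over them.

Normalize the output of the box to have mean 0 and variance 1. Put $Y=\mathbb E(X|\boldsymbol\theta)$ and $D=\mathrm{Var}(X|\boldsymbol\theta)$, so that $\mathbb EY^2=\eta$ and $\mathbb ED=1-\eta$. Run $N$ independent copies on disjoint sets of angles, and define

$$F_n(\boldsymbol\theta)=P\Big(\sum_{i=1}^NX_i\ge T\ \Big|\ \boldsymbol\theta\Big).$$

This is a sum of products with one factor $B_r$ from each copy, so it is a $[0,1]$-valued shift-rule landscape of degree $k$. If the box is quantum, $F_n$ is an outcome probability of $N$ parallel circuits. Equation (C1) with $v=t=1$ gives $\mu=e^{-n+o(n)}$.

**The case $s=0$.** Suppose $\sum_iY_i\ge T+\sqrt{2N\max D}$. Chebyshev's inequality, conditioned on $\boldsymbol\theta$, gives $F_n\ge1/2$. Since $\sqrt N=o(T)$, Eq. (C1) and monotonicity in $t$ show that this event has probability $e^{-n/\eta+o(n)}$.

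**The case $0<s\le1$.** Put $u=\sqrt{(1-\eta)s}\in(0,1)$, and consider the set of angles where

$$\sum_iY_i\ge(1-u)T\qquad\text{and}\qquad\Big|\frac1N\sum_iD_i-(1-\eta)\Big|\le n^{-1/2}.$$

The first condition has probability $e^{-n(1-u)^2/\eta+o(n)}$. By Hoeffding's inequality, the second fails with probability $e^{-\Omega(n^2)}$, which is negligible in comparison. At each point of this set, apply Eq. (C1) to the conditionally independent variables $X_i-Y_i$. Uniformly on the set,

$$F_n\ge P\Big(\sum_i(X_i-Y_i)\ge uT\ \Big|\ \boldsymbol\theta\Big)=e^{-nu^2/(1-\eta)+o(n)}=e^{-sn+o(n)}.$$

This proves the first claim.

For the second claim, use $\mathbb EF_n^2\ge\delta_n^2V(\delta_n)$ with $s=(1-\eta)/(1+\eta)^2$. Then $u=(1-\eta)/(1+\eta)$, and the exponent is $2s+(1-u)^2/\eta=2/(1+\eta)$. ∎

## Appendix D: Proof of Lemma 3

We construct polynomials of degree $k$ that imitate a measurement of a normalized sum of copies of $Y$ with Gaussian noise.

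**The polynomials.** Let $D=W-Y^2\ge0$. Take $M$ copies on disjoint sets of angles, and put

$$Z=\frac1{\sqrt M}\sum_{j=1}^MY_j,\qquad\bar D=\frac1M\sum_{j=1}^MD_j,\qquad\Phi_\omega=\prod_{j=1}^M\left(1+\frac{i\omega Y_j}{\sqrt M}-\frac{\omega^2W_j}{2M}\right)$$

for real $\omega$. Each $\Phi_\omega$ has degree at most $k$ in each angle. Also $\Phi_0=1$ and $\Phi_{-\omega}=\overline{\Phi_\omega}$.

For fixed $\omega$, the logarithm of the $j$th factor is

$$\frac{i\omega Y_j}{\sqrt M}-\frac{\omega^2D_j}{2M}+O(M^{-3/2}).$$

The error is uniform in the angles, because $Y$ and $W$ are bounded. Hence $\Phi_\omega=e^{i\omega Z-\omega^2\bar D/2}+O(M^{-1/2})$, uniformly over the whole parameter space.

For a real-valued finite sum $g(x)=\sum_\omega g_\omega e^{i\omega x}$, define $L_g=\sum_\omega g_\omega\Phi_\omega$. This is a shift-rule landscape of degree $k$. It is linear in $g$, and $L_1=1$. Since $\bar D\ge0$, we can write

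$$L_g=\mathbb E_\xi\,g\big(Z+\sqrt{\bar D}\,\xi\big)+O_g(M^{-1/2})\tag{D1}$$

uniformly, where $\xi$ is a standard normal variable. In particular, if $\inf g>0$, then $L_g>0$ everywhere for large $M$.

**The Gaussian experiment.** Let $Z_0$ be a centered normal variable of variance $\mathbb EY^2$, independent of $\xi$. Put $X_0=Z_0+\sqrt{\mathbb ED}\,\xi$. Then $\mathrm{Var}[X_0]=\mathbb EW$ and $\mathbb E(X_0|Z_0)=Z_0$.

Fix $\varepsilon>0$. We choose finitely many values $v_r$ and trigonometric polynomials $g_r$, of a common period, with $\inf g_r>0$ and $\sum_rg_r=1$. We require that the variable $X'$, which equals $v_r$ with probability $g_r(X_0)$, satisfy

$$\mathbb E(X'-X_0)^2<\varepsilon.\tag{D2}$$

To do so, take a large integer $\ell$ and let the $v_r$ be the multiples of $1/\ell$ in $[-\ell,\ell)$. Start with the piecewise linear partition of unity on this grid, extended with period $2\ell$. It gives $|X'-X_0|\le1/\ell$ when $|X_0|\le\ell-1$, and $|X'-X_0|\le\ell+|X_0|$ always. The Gaussian tail bound then gives Eq. (D2) for large $\ell$.

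With $\ell$ fixed, replace each function by a Fejér mean of a common high order. Then mix the result with a small multiple of the uniform distribution on $r$. Both steps preserve the sum 1 and make arbitrarily small uniform changes, so Eq. (D2) persists. The resulting $g_r$ are strictly positive trigonometric polynomials.

Conditional expectation is a contraction in $L^2$. Therefore, as $\varepsilon\to0$,

$$\frac{\mathrm{Var}[\mathbb E(X'|Z_0)]}{\mathrm{Var}[X']}\longrightarrow\frac{\mathbb EY^2}{\mathbb EW}>0.\tag{D3}$$

**The box.** Fix the $g_r$ and set $B_r=L_{g_r}$. For large $M$ these are strictly positive and sum exactly to 1, so they form a box with outputs $v_r$. Strict positivity gives $\eta<1$.

As $M\to\infty$, the central limit theorem and the law of large numbers show that $(Z,\bar D)$ converges in distribution to $(Z_0,\mathbb ED)$. The main term of Eq. (D1) is a bounded continuous function of $(Z,\bar D)$. Hence all the averages $\mathbb EB_r$ and $\mathbb E[B_rB_{r'}]$ converge to their values in the Gaussian experiment. These averages determine $\eta$, which thus converges to the left side of Eq. (D3). Taking $\varepsilon$ small and then $M$ large proves the lemma. ∎

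## Appendix E: Proof of Theorem 4

**Shift-rule landscapes.** Use the polynomials of Appendix D with $Y=\cos\theta$ and $W=\cos^2\theta$. They have degree 2, and $D=0$. Equation (D1) becomes $L_g=g(Z)+O_g(M^{-1/2})$, uniformly in the angles. Moreover, $Z$ converges in distribution to a centered normal variable $Z_0$ of variance $1/2$.

Any distribution on $[0,1]$ is the law of $g_0(Z_0)$ for some measurable $g_0:\mathbb R\to[0,1]$. Periodize $g_0$ from a large interval, take a Fejér mean, and mix slightly with the constant $1/2$. This gives a trigonometric polynomial $g$ with $0<\inf g\le\sup g<1$ and with $\mathbb E|g(Z_0)-g_0(Z_0)|$ arbitrarily small. For large $M$, the landscape $L_g$ takes values in $[0,1]$, and its law converges to that of $g(Z_0)$. This proves the approximation claim.

Now approximate the law with mass $\mu_0$ at 1 and mass $1-\mu_0$ at 0. Both $\mu$ and $V(1/2)$ tend to $\mu_0$. Since $\mu_0$ can be arbitrarily small, $\gamma_k^{\rm SR}=1$.

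**Quantum landscapes.** Theorem 1 in case (b), with $\Pi^2\le\Pi$, gives $V(1/2)\le2^q\mu^{q/2}$ for $q=1+1/\kappa_k$. This proves the lower bound on $\gamma_k^{\rm Q}$.

For the upper bound, take one gate with $H=\mathrm{diag}(0,\dots,k)$ and measure $S+S^\dagger$, where $S$ is the shift from Appendix A. As input take the real unit eigenvector of $S+S^\dagger$ with eigenvalue $2\kappa_k$. This is the sine state familiar from phase estimation [25]. The outcome $X$ has $\mathbb E(X|\theta)=2\kappa_k\cos\theta$, whose variance is $2\kappa_k^2$. Since $\bar\rho$ is diagonal,

$$\mathrm{Var}[X]=\mathrm{Tr}\big[\bar\rho\,(SS^\dagger+S^\dagger S)\big]\le2.$$

Thus $\eta\ge\kappa_k^2$, while $\eta\le\kappa_k<1$ by Eq. (8). Lemma 2 with $s=0$ gives $\gamma_k^{\rm Q}\le1/\eta\le1/\kappa_k^2$. Finally, $1-\kappa_k=\Theta(k^{-2})$, so both bounds are $1+\Theta(k^{-2})$. ∎
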